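\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\dkr}{d_{\mathrm{KR}}}
\newcommand{\muhat}{\hat\mu}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{On sharp rates for kernel spaces and learning in the mean field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernels on configurations of $M$ particles can converge, as $M\to\infty$, to a kernel on probability measures. Fiedler, Herty and Trimpe proved that for uniformly Lipschitz kernels the reproducing kernel Hilbert spaces then converge as well. Their theorem gives no rate, and we determine the rate here. If the kernels differ by at most $\eps$, then the unit balls are within $\sqrt\eps$ of each other in the supremum norm. This requires no regularity, and both the exponent and the constant are optimal. Next, we show that the spaces can be matched by linear maps, and we find the worst-case error of such maps, up to absolute constants, for every compact state space. For many particles in $[0,1]^d$ it is of order $(\log 1/\eps)^{-1/(2d)}$, so the optimal matching is necessarily nonlinear. Finally, we derive mean field rates for Support Vector Machines, characterize when the minimal risks converge, and transfer learning rates between the particle level and the mean field level.
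\end{abstract}

\section{Introduction}
A large system of interacting particles is often described by the distribution of its particles instead of the list of their states. The same step can be taken in a learning problem whose inputs are snapshots of such a system. On the particle level, an input is a tuple $\vec x\in X^M$, and a kernel method searches the reproducing kernel Hilbert space (RKHS) $H_M$ of a kernel $k_M$ on $X^M$. On the mean field level, an input is a probability measure on $X$, and the hypothesis space is the RKHS $H_k$ of a kernel $k$ on measures.

Mean field limits of kernels were introduced in \cite{FHRST}. The central result of Fiedler, Herty and Trimpe \cite[Theorem~2.3]{FHT} concerns uniformly bounded and uniformly Lipschitz kernels $k_M$ with limit $k$. It states that each element of $H_k$ is a limit of elements of the $H_M$, and that each norm-bounded sequence $f_M\in H_M$ has a subsequence with a limit in $H_k$. Using $\Gamma$-convergence, they deduce convergence of Support Vector Machines (SVMs) along subsequences. These results do not bound the error at any given $M$. The same authors ask for stronger approximation results, whether their assumption for the convergence of minimal risks can be weakened, and whether consistency and learning rates pass to the limit.

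The closest quantitative results that we know of concern solutions of learning problems. The stability of SVMs under a change of kernel is studied in \cite{CXZ,KC}, with the change of distribution measured in total variation. That distance is too strong for the present purpose, since the limit distribution need not charge empirical measures at all. Wasserstein stability is proved in \cite{EIT} for ridge regression with one fixed radial kernel. Learning with distributional inputs \cite{SGPS,F26} also works with kernels given on the level of measures, and \cite{LC} derives rates across input sizes by sampling. We are not aware of an earlier rate for the convergence of the spaces $H_M$ themselves.

\paragraph{Contributions} Let $\eps_M$ be the uniform distance between $k_M$ and $k$.
1) Theorem~\ref{thm.main} replaces both halves of \cite[Theorem~2.3]{FHT} by an inequality valid for each $M$. It yields the rate $\sqrt{\eps_M}$ uniformly on the unit balls, for arbitrary kernels $k_M$. On a connected state space, this rate is optimal for every Lipschitz limit kernel (Proposition~\ref{prop.sharp}). Convergence of the spaces also implies convergence of the kernels (Theorem~\ref{thm.equiv}).
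2) We show that even the feature maps converge, which provides linear maps between $H_k$ and $H_M$. Theorems~\ref{thm.linear} and~\ref{thm.cube} give matching upper and lower bounds for such maps. When $\eps_M$ decays polynomially in $M$, the best linear error can decay only logarithmically.
3) We answer the three questions above. Proposition~\ref{prop.approx} characterizes the functions that $H_k$ can approximate. Theorem~\ref{thm.svm} gives rates for SVMs. Theorem~\ref{thm.risk} shows that the assumption of \cite{FHT} is necessary and sufficient for convergence of the full sequence of minimal risks, and that learning rates are inherited by the limit. Proposition~\ref{prop.rates} transfers rates in the other direction.

Two tools come from other fields. The duality lemma behind 1) is an approximate form of Aronszajn's inclusion theorem \cite{Aronszajn}, and appears in control theory as \cite[Lemma~5.1]{WWZ}. The minimax step in 2) follows Kretschmann, Schlingemann and Werner \cite{KSW}. Their hypothesis corresponds to closeness of kernels in the Schur multiplier norm, whereas we have only uniform closeness. Our lower bounds exploit the classical fact that Hadamard matrices separate these two norms. A related obstruction to linear approximation is known for almost isometries of Euclidean balls \cite{Matouskova}.

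The proofs and four auxiliary lemmas are given in the supplementary material.

\section{Rates for RKHSs in the mean field limit}\label{sec.rkhs}
\paragraph{Setup and preliminaries}
Let $(X,d_X)$ be a nonempty compact metric space. The set $\Pb(X)$ of Borel probability measures is compact for the Kantorovich--Rubinstein metric
\[
\dkr(\mu,\mu')=\sup\Big\{\int\phi\,\mathrm d(\mu-\mu') : \phi \text{ is 1-Lipschitz}\Big\}.
\]
For $\vec x\in X^M$ put $\muhat[\vec x]=\frac1M\sum_i\delta_{x_i}$, and let $\Pb_M(X)$ be the compact set of these measures. A function $f$ on $\Pb(X)$ induces the function $f\circ\muhat$ on $X^M$, and we use the same notation for kernels. Following \cite{FHT}, functions $f_M$ on $X^M$ \emph{converge in mean field} to $f$ if $\|f_M-f\circ\muhat\|_\infty\to0$.

Kernels are real, symmetric and positive semidefinite. Throughout, $k$ is a continuous kernel on $\Pb(X)$ and $k_M$ is an arbitrary kernel on $X^M$. Their RKHSs are $(H_k,\|\cdot\|_k)$ and $(H_M,\|\cdot\|_M)$, with closed unit balls $B_k$ and $B_M$. Mean field convergence of the kernels means that
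\[
\eps_M=\sup_{\vec x,\vec x'\in X^M}\big|k_M(\vec x,\vec x')-k(\muhat[\vec x],\muhat[\vec x'])\big|
\]
tends to zero. We call a kernel \emph{$(C,L)$-regular} if it is bounded by $C$ and $L$-Lipschitz in each argument. The distance is $\dkr$ on $\Pb(X)$ and $\dkr(\muhat[\vec x],\muhat[\vec x'])$ on $X^M$. In \cite{FHT} all kernels are regular with common constants. If $k$ is $(C,L)$-regular, then
\begin{equation}\label{eq.holder}
\|k(\cdot,\mu)-k(\cdot,\mu')\|_k^2\le 2L\,\dkr(\mu,\mu').
\end{equation}

We compare $H_M$ and $H_k$ in three ways. First, $h_M$ is the Hausdorff distance between $B_M$ and $\{f\circ\muhat:f\in B_k\}$ in the supremum norm. Second, the \emph{linear transfer error} is
\[
\tau_M=\inf_{T}\,\sup_{f\in B_k}\|Tf-f\circ\muhat\|_\infty ,
\]
where $T$ ranges over all linear maps $H_k\to H_M$, bounded or not. Third, the \emph{distance of the feature maps} is
\[
\Delta_M=\inf_{V,V'}\,\sup_{\vec x\in X^M}\big\|Vk(\cdot,\muhat[\vec x])-V'k_M(\cdot,\vec x)\big\|,
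\]
where $V$ and $V'$ are linear isometries of $H_k$ and $H_M$ into a common Hilbert space. For such a pair, the contraction $T=V'^*V$ satisfies
\[
(Tf)(\vec x)-f(\muhat[\vec x])=\langle Vf,\,V'k_M(\cdot,\vec x)-Vk(\cdot,\muhat[\vec x])\rangle ,
\]
and $T^*$ satisfies the analogous identity in the opposite direction. Hence
\begin{equation}\label{eq.order}
\max\{h_M,\tau_M\}\le\Delta_M .
\end{equation}
Finally, for $A\subseteq\Pb(X)$ and $n\ge0$, the Kolmogorov width $\kappa_n(A)$ is the infimum of $\sup_{\mu\in A}\dist(k(\cdot,\mu),E)$ over all subspaces $E\subseteq H_k$ of dimension at most $n$.

\paragraph{The distance between the RKHSs}
Our main result holds for each $M$ separately.

\begin{theorem}\label{thm.main}
Let $\eps_M<\infty$.

1) For every $f\in H_k$ there is $f_M\in H_M$ with $\|f_M\|_M\le\|f\|_k$ and
\[
\|f_M-f\circ\muhat\|_\infty^2\le\eps_M\big(\|f\|_k^2-\|f_M\|_M^2\big).
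\]

2) For every $f_M\in H_M$ there is $f\in H_k$ with $\|f\|_k\le\|f_M\|_M$ and
\[
\|f_M-f\circ\muhat\|_\infty^2\le\eps_M\big(\|f_M\|_M^2-\|f\|_k^2\big).
\]

3) We have
\[
h_M\le\sqrt{\eps_M}\qquad\text{and}\qquad
\Delta_M^2\le\inf_{n\ge0}\Big(2\kappa_n(\Pb_M(X))^2+(2\sqrt n+1)\,\eps_M\Big).
\]
\end{theorem}

The first two items do not involve the size of $X$ or the number of particles, and their proof uses neither compactness nor continuity. They also show that any error in the function values is compensated by a decrease of the norm. For this reason, regularized risks will converge at rate $\eps_M$ instead of $\sqrt{\eps_M}$.

The theorem leads to a complete qualitative picture.

\begin{theorem}\label{thm.equiv}
The following are equivalent.
\begin{itemize}
\item[(a)] $\eps_M\to0$.
\item[(b)] $\Delta_M\to0$.
\item[(c)] $h_M\to0$.
\item[(d)] Each $f\in H_k$ is the mean field limit of some $f_M\in H_M$ with $\limsup_M\|f_M\|_M\le\|f\|_k$. Moreover, if $M_1<M_2<\dots$ and $g_j\in B_{M_j}$, then a subsequence of $(g_j)_j$ converges in mean field to an element of $B_k$.
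\end{itemize}
\end{theorem}

Theorem~2.3 and Lemma~2.5 of \cite{FHT} together amount to (a)$\Rightarrow$(d) for uniformly regular kernels. Even in that class, the bound on $h_M$ cannot be improved, whichever limit kernel is prescribed.

\begin{proposition}\label{prop.sharp}
Let $X$ be connected with at least two points, let $k$ be regular, let $\delta\in(0,1)$, and let $(\bar\eps_M)_M$ be a positive null sequence. There are kernels $k_M$, regular with common constants, such that $\eps_M=\bar\eps_M$ and $h_M\ge(1-\delta)\sqrt{\eps_M}$ for all large $M$.
\end{proposition}

\paragraph{The optimal rate for linear maps}
Unlike the bound on $h_M$, the bound on $\Delta_M$ depends on the size of the input space. This dependence is unavoidable. Let $\mathcal N_M(r)$ be the largest number of elements of $\Pb_M(X)$ with pairwise distances at least $r$. For $\eps\in(0,1]$ define
\[
r_M(\eps)=\sup\big\{r\in(0,1]: r\le\eps\sqrt{\mathcal N_M(r)}\big\}\in[\eps,1].
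\]

\begin{theorem}\label{thm.linear}
Let $M\ge1$ and $\eps\in(0,1]$.

1) If $k$ is $(1,1)$-regular and $\eps_M\le\eps$, then $\tau_M\le\Delta_M\le3\sqrt{r_M(\eps)}$.

2) There are $(1,1)$-regular kernels $k$ and $k_M$ with $\eps_M\le\eps$ and $\tau_M\ge\frac13\sqrt{r_M(\eps)}$.
\end{theorem}

For particles in a cube the rate is explicit, and one limit kernel is extremal for all large $M$.

\begin{theorem}\label{thm.cube}
Let $X=[0,1]^d$ with the maximum metric. There are constants $c_d,C_d>0$ and a $(1,1)$-regular kernel $k^\star$ on $\Pb(X)$ with the following properties.

1) If $k$ is $(1,1)$-regular and $0<\eps_M\le1/4$, then $\Delta_M\le C_d(\log1/\eps_M)^{-1/(2d)}$.

2) Let $k=k^\star$, and let $(\bar\eps_M)_M$ be a positive null sequence with $\log(1/\bar\eps_M)=o(M)$. There are $(1,1)$-regular kernels $k_M$ with $\eps_M\le\bar\eps_M$ and, for all large $M$,
\[
\tau_M\ge c_d(\log1/\bar\eps_M)^{-1/(2d)} .
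\]
The same lower bound holds for linear maps from $H_M$ to $H_k$.
\end{theorem}

For example, take $\bar\eps_M=1/M$. Every function in $B_k$ is then within $M^{-1/2}$ of a function in $B_M$. Nevertheless, every linear choice of approximants has worst-case error at least $c_d(\log M)^{-1/(2d)}$, even if their norms are allowed to be arbitrarily large.

\section{Approximation rates in the mean field limit}\label{sec.approx}
By \cite[Proposition~3.1]{FHT}, a mean field limit of functions can be approximated from $H_k$ if these functions can be approximated from $H_M$ with norms bounded independently of $M$. We can now compare the two approximation errors at every norm level. For a continuous $F:\Pb(X)\to\R$, bounded $F_M:X^M\to\R$ and $R>0$, put
\[
a(R)=\inf_{\|f\|_k\le R}\|F-f\|_\infty,\qquad a_M(R)=\inf_{\|g\|_M\le R}\|F_M-g\|_\infty .
\]
Let $\omega_F$ be the modulus of continuity of $F$, and let $\zeta_M=\sup_{\mu}\dist(\mu,\Pb_M(X))$.

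\begin{proposition}\label{prop.approx}
Let $k$ be $(C_k,L_k)$-regular and $b_M=\|F_M-F\circ\muhat\|_\infty+R\sqrt{\eps_M}$. Then
\[
-b_M-\omega_F(\zeta_M)-R\sqrt{2L_k\zeta_M}\le a_M(R)-a(R)\le b_M .
\]
If $k_M\to k$ and $F_M\to F$ in mean field, then $a_M(R)\to a(R)$ for every $R$, and
\[
\inf_{f\in H_k}\|F-f\|_\infty=\lim_{R\to\infty}\lim_{M\to\infty}a_M(R).
\]
\end{proposition}

Thus the sufficient condition of \cite{FHT}, imposed for all large $M$, is also necessary. Furthermore, any decay of $a_M(R)$ in $R$ that is uniform in $M$ holds for $a(R)$ with the same constants.

\section{Rates for Support Vector Machines in the mean field limit}\label{sec.svm}
\paragraph{Statistical learning theory setup}
In this section $k$ is $(C_k,L_k)$-regular, and the $k_M$ are continuous and bounded by $C_k$. Let $Y\subseteq\R$ be compact. The losses $\ell_M:X^M\times Y\times\R\to[0,\infty)$ and $\ell:\Pb(X)\times Y\times\R\to[0,\infty)$ are continuous. In the last argument $t$ they are convex and $L_\ell$-Lipschitz, and at $t=0$ they are bounded by $C_\ell$. In addition, $\ell$ is $L_\ell$-Lipschitz in each of its first two arguments. This covers the setting of \cite[Section~4]{FHT} with convex losses.

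Given distributions $P^{[M]}$ on $X^M\times Y$ and $P$ on $\Pb(X)\times Y$, define
\[
\risk(f)=\int\ell(\mu,y,f(\mu))\,\mathrm dP,\qquad
\risk^*_\lambda=\min_{f\in H_k}\big(\risk(f)+\lambda\|f\|_k^2\big),\qquad
\risk^*=\inf_{f\in H_k}\risk(f).
\]
For $\lambda>0$ the minimizer $f_\lambda$ exists and is unique, by continuity and strong convexity. The approximation error function $A_2(\lambda)=\risk_\lambda^*-\risk^*$ is nondecreasing and tends to $0$ as $\lambda\to0$. On the particle level, $\risk_M$, $\risk^*_{M,\lambda}$, $\risk_M^*$, $f_{M,\lambda}$ and $A_2^{[M]}$ are defined in the same way from $\ell_M$, $P^{[M]}$ and $H_M$.

We measure the distance between the distributions by
\[
w_M=\min_\pi\int\big(\dkr(\muhat[\vec x],\mu)+|y-y'|\big)\,\mathrm d\pi(\vec x,y,\mu,y'),
\]
where $\pi$ ranges over the couplings of $P^{[M]}$ and $P$. By the gluing lemma, $w_M$ is the 1-Wasserstein distance between $P$ and the image of $P^{[M]}$ in the compact space $\Pb(X)\times Y$. Hence $w_M\to0$ is equivalent to weak convergence of these images \cite[Chapters~1 and~6]{Villani}, which is the notion of convergence used in \cite{FHT}. Finally, put $\eta_M=\eps_M+2L_kw_M$ and
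\[
\gamma_M(\lambda)=L_\ell w_M+\sup\Big\{|\ell_M(\vec x,y,t)-\ell(\muhat[\vec x],y,t)|:\vec x\in X^M,\ y\in Y,\ |t|\le\sqrt{C_kC_\ell/\lambda}\Big\}.
\]

\paragraph{Empirical and infinite-sample SVM solutions}
The next result allows arbitrary distributions, so it applies to data sets as well.

\begin{theorem}\label{thm.svm}
For all $M$ and $\lambda>0$,
\begin{align}
|\risk^*_{M,\lambda}-\risk^*_\lambda|&\le\gamma_M(\lambda)+\frac{L_\ell^2\eta_M}{4\lambda},\label{eq.values}\\
\|f_{M,\lambda}-f_\lambda\circ\muhat\|_\infty&\le\frac{L_\ell\eta_M}{2\lambda}+\sqrt{C_k}\Big(\frac{2\gamma_M(\lambda)}{\lambda}+\frac{L_\ell^2\eta_M}{\lambda^2}\Big)^{1/2}.\label{eq.solutions}
\end{align}
\end{theorem}

This adds rates to \cite[Propositions~4.3 and~4.5]{FHT} and removes the subsequences. If only the kernel changes, \eqref{eq.solutions} has the same order as \cite[Theorem~2.1]{KC}. For a fixed data set, bounds like \eqref{eq.values} can be read off the dual problem, cf.\ \cite{HSD}. The constant $1/4$ is optimal. To see this, take $Y=\{1\}$, the loss $|y-t|$, $w_M=0$, $k=0$ and $k_M\equiv\eps\le2\lambda$. Then $\risk_\lambda^*=1$ and $\risk^*_{M,\lambda}=1-\eps/(4\lambda)$.

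\paragraph{Minimal risks and learning rates}
Let $\hat f$ and $\hat f_M$ be the SVM solutions with parameter $\lambda$ for $N$ independent samples from $P$ and $P^{[M]}$, respectively. Their measurability is standard \cite[Chapter~6]{SC}. The expected excess risks are
\[
\mathcal E(N,\lambda)=\E\,\risk(\hat f)-\risk^*,\qquad \mathcal E_M(N,\lambda)=\E\,\risk_M(\hat f_M)-\risk_M^* .
\]

\begin{theorem}\label{thm.risk}
Suppose that kernels, distributions and losses converge in mean field, so that $\eta_M\to0$ and $\gamma_M(\lambda)\to0$ for each $\lambda>0$. Then $\limsup_M\risk_M^*\le\risk^*$, and for all $N$ and $\lambda$,
\begin{equation}\label{eq.inherit}
\mathcal E(N,\lambda)\le\liminf_{M\to\infty}\mathcal E_M(N,\lambda).
\end{equation}
Furthermore, the following are equivalent.
\begin{itemize}
\item[(a)] $\risk_M^*\to\risk^*$.
\item[(b)] $\sup_MA_2^{[M]}(\lambda)\to0$ as $\lambda\to0$.
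\item[(c)] There are $\lambda_N>0$ with $\sup_M\mathcal E_M(N,\lambda_N)\to0$ as $N\to\infty$.
\end{itemize}
If they hold, then $\mathcal E_M(N,\lambda)\to\mathcal E(N,\lambda)$ for all $N$ and $\lambda$.
\end{theorem}

By \eqref{eq.inherit}, any learning rate in expectation that is uniform in $M$ holds on the mean field level with the same constants. Condition (b) is \cite[Assumption~4.6]{FHT}, which is used there to obtain (a) along a subsequence.

\begin{remark}
The three conditions can fail even if $\eps_M=0$. Take $X=[0,1]$, $Y=\{-1,1\}$ and the loss $|y-t|$. Let $k$ be a Gaussian kernel of the means of the two measures, and let $k_M=k\circ\muhat$. Let $P^{[M]}$ give mass $1/2$ to each of $((0,\dots,0),1)$ and $((1/M,\dots,1/M),-1)$. The two labels can be interpolated, so $\risk_M^*=0$ for all $M$. In the limit both labels sit at $\delta_0$, so $\risk^*=1$.
\end{remark}

Conversely, an assumption on the limit problem alone gives guarantees for every $M$.

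\begin{proposition}\label{prop.rates}
Let $A_2(\lambda)\le c\lambda^\beta$ for all $\lambda>0$, where $\beta\in(0,1]$. With the regularization parameter $\lambda_N=N^{-1/(1+\beta)}$, we have for all $M$ and $N$
\[
\E\,\risk_M(\hat f_M)-\risk^*\le\Big(c+L_\ell^2\big(C_k+\tfrac14\big)\Big)\max\Big\{\frac1N,\eta_M\Big\}^{\frac\beta{1+\beta}}+\gamma_M(\lambda_N).
\]
For each $\beta\in(0,1)$ there is such a problem with $\gamma_M\equiv0$ and $0<\eta_M\to0$ in which every $g\in H_M$ satisfies $\risk_M(g)-\risk^*\ge\frac14\eta_M^{\beta/(1+\beta)}$.
\end{proposition}

\section{Conclusion}
The RKHSs of kernels with a mean field limit converge at the square root of the rate of the kernels. Linear identifications of the spaces also exist, but their worst-case rate is governed by the packing numbers of the empirical measures and can be far slower. For SVMs, we obtained explicit error bounds and an exact condition for convergence of the minimal risks. Our lower bounds for linear maps use specially constructed kernels. It remains open to find the exact linear rate for a prescribed limit kernel, such as a Gaussian kernel of mean embeddings.

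\appendix
\section*{Supplementary Material}
\section{Proofs}
The auxiliary lemmas used here are proved in Section~\ref{sec.aux}.

\subsection{Proofs for Section~\ref{sec.rkhs}}
Write $\Phi(\vec x)=k(\cdot,\muhat[\vec x])\in H_k$ and $\Phi'(\vec x)=k_M(\cdot,\vec x)\in H_M$.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
\textbf{Step 1} We prove items 1) and 2). Let $E$ be the space of finitely supported functions $\nu:X^M\to\R$ with the $\ell^1$ norm. Put $S\nu=\sum_{\vec x}\nu(\vec x)\Phi(\vec x)$ and $S'\nu=\sum_{\vec x}\nu(\vec x)\Phi'(\vec x)$. Expanding the squares gives
\[
\big|\,\|S\nu\|_k^2-\|S'\nu\|_M^2\,\big|\le\eps_M\|\nu\|_1^2 .
\]
Apply Lemma~\ref{lem.dual} and evaluate its conclusion at the indicator functions of points. By the reproducing property, this is item 1). Exchanging $S$ and $S'$ gives item 2). Together they imply $h_M\le\sqrt{\eps_M}$.

\textbf{Step 2} We reduce the bound on $\Delta_M$ to a matrix problem, as in \cite{KSW}. Fix $n$, and put $\kappa=\kappa_n(\Pb_M(X))$ and $c=2\kappa^2+(2\sqrt n+1)\eps_M$. For a linear contraction $T:H_k\to H_M$ define
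\[
G(T,\vec x)=\|\Phi(\vec x)\|_k^2+\|\Phi'(\vec x)\|_M^2-2\langle T\Phi(\vec x),\Phi'(\vec x)\rangle_M .
\]
The maps $Vf=(Tf,(I-T^*T)^{1/2}f)$ and $V'g=(g,0)$ are isometries into $H_M\oplus H_k$, and $\|V\Phi(\vec x)-V'\Phi'(\vec x)\|^2=G(T,\vec x)$. It therefore suffices to find $T$ with $G(T,\cdot)\le c$.

The contractions form a convex set that is compact in the weak operator topology, and $G(\cdot,\vec x)$ is affine and continuous on it. By the finite intersection property, it is enough to treat finitely many points $\vec x_1,\dots,\vec x_m$. The vectors $(G(T,\vec x_i))_i$ form a compact convex subset of $\R^m$. By the minimax theorem, it is enough to find, for each probability vector $p\in\R^m$, a contraction $T$ with $\sum_ip_iG(T,\vec x_i)\le c$.

\textbf{Step 3} Let $A:\R^m\to H_k$ map the $i$-th unit vector to $\sqrt{p_i}\,\Phi(\vec x_i)$. Put $K=A^*A$, and let $A=WK^{1/2}$ be the polar decomposition, so that $W^*A=K^{1/2}$. Define $A',K',W'$ likewise from $\Phi'$. For the contraction $T=W'W^*$,
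\[
\sum_ip_iG(T,\vec x_i)=\tr K+\tr K'-2\tr(A'^*TA)=\|K^{1/2}-K'^{1/2}\|_F^2\le\|K-K'\|_{\tr}.
\]
Here $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$ are the Frobenius and trace norms. The last step is the Powers--St{\o}rmer inequality \cite[Lemma~4.1]{PS}, which holds for all positive semidefinite $K,K'$.

\textbf{Step 4} We bound the trace norm of $D=K-K'$. Since $|D_{ij}|\le\eps_M\sqrt{p_ip_j}$, we have $\|D\|_F\le\eps_M$ and $|\tr D|\le\eps_M$. Denote eigenvalues in decreasing order by $\sigma_i(\cdot)$. As $K-D$ and $K$ are positive semidefinite, $\sigma_i(D)_+\le\sigma_i(K)$. Applying Cauchy--Schwarz to the first $n$ eigenvalues gives
\[
\|D\|_{\tr}=2\sum_i\sigma_i(D)_+-\tr D\le2\sqrt n\,\eps_M+2\sum_{i>n}\sigma_i(K)+\eps_M .
\]
Let $\Pi$ be an orthogonal projection in $H_k$ of rank at most $n$. Since $A^*\Pi A$ has rank at most $n$, Weyl's inequality gives $\sigma_{n+i}(K)\le\sigma_i(A^*(I-\Pi)A)$. Thus
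\[
\sum_{i>n}\sigma_i(K)\le\tr\big(A^*(I-\Pi)A\big)=\sum_ip_i\|(I-\Pi)\Phi(\vec x_i)\|_k^2 .
\]
The infimum of the right side over $\Pi$ is at most $\kappa^2$. Hence $\|D\|_{\tr}\le c$.
\end{proof}

The next two proofs use the following observation. For $\vec x,\vec x'\in X^M$ put
\[
s_\pm=\tfrac12\|\Phi(\vec x)\pm\Phi(\vec x')\|_k,\qquad s'_\pm=\tfrac12\|\Phi'(\vec x)\pm\Phi'(\vec x')\|_M .
\]
These are the suprema of $\frac12(g(\vec x)\pm g(\vec x'))$ over $g\in B_k\circ\muhat$ and over $g\in B_M$. Therefore
\begin{equation}\label{eq.support}
|s_\pm-s_\pm'|\le h_M .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.equiv}]
Since $k$ is continuous, $\mu\mapsto k(\cdot,\mu)$ is uniformly continuous with compact range. Hence $\kappa_n(\Pb(X))\to0$, and $B_k$ is bounded and equicontinuous. As $B_k$ is also weakly compact in $H_k$, it is compact in the supremum norm.

(a)$\Rightarrow$(b). Theorem~\ref{thm.main} gives $\limsup_M\Delta_M^2\le2\kappa_n(\Pb(X))^2$ for every $n$.

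(b)$\Rightarrow$(c). This is \eqref{eq.order}.

(c)$\Rightarrow$(a). By polarization, $k(\muhat[\vec x],\muhat[\vec x'])=s_+^2-s_-^2$ and $k_M(\vec x,\vec x')=s_+'^2-s_-'^2$. Since $s_\pm\le\|k\|_\infty^{1/2}$, \eqref{eq.support} gives $\eps_M\le4\|k\|_\infty^{1/2}h_M+2h_M^2$.

(c)$\Rightarrow$(d). The first statement follows by scaling $f$ into $B_k$. For the second, choose $f_j\in B_k$ with $\|g_j-f_j\circ\muhat\|_\infty\le h_{M_j}+1/j$, and take a uniformly convergent subsequence of $(f_j)_j$.

(d)$\Rightarrow$(c). If $\sup_{g\in B_M}\dist(g,B_k\circ\muhat)$ did not tend to zero, we could choose $(g_j)_j$ violating the second statement in (d). Next let $f\in B_k$, and take $f_M$ from the first statement. Then $f_M/\max\{1,\|f_M\|_M\}$ lies in $B_M$ and converges in mean field to $f$. So the functions $f\mapsto\dist(f\circ\muhat,B_M)$ tend to zero pointwise on $B_k$. They are 1-Lipschitz for the supremum norm and $B_k$ is compact, so they tend to zero uniformly.
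\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.sharp}]
Let $k$ be $(C,L)$-regular and choose $\theta>0$ with $L\theta/2\le\delta^2$. Fix $u\in X$ and set
\[
\phi_M(\mu)=\max\Big\{-1,\,1-\frac{2\dkr(\mu,\delta_u)}{\theta\bar\eps_M}\Big\},\qquad k_M=(k+\bar\eps_M\,\phi_M\otimes\phi_M)\circ\muhat .
\]
We have $|\phi_M|\le1=\phi_M(\delta_u)$. Hence $\eps_M=\bar\eps_M$, and $k_M$ is $(C+\sup_j\bar\eps_j,\,L+2/\theta)$-regular. Since $X$ is connected and not a point, for large $M$ there is $v\in X$ with $d_X(u,v)=\theta\eps_M$. Then $\phi_M(\delta_v)=-1$. For $\vec x=(u,\dots,u)$ and $\vec x'=(v,\dots,v)$, \eqref{eq.holder} gives $s_-^2\le L\theta\eps_M/2\le\delta^2\eps_M$, while $s_-'^2=s_-^2+\eps_M\ge\eps_M$. Now apply \eqref{eq.support}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.linear}]
1) If $r_M(\eps)=1$, take $n=0$ in Theorem~\ref{thm.main} to get $\Delta_M^2\le3$. Otherwise let $r_M(\eps)<r\le1$ and $n=\mathcal N_M(r)$, so that $\eps\sqrt n<r$. An $r$-separated set of maximal size is an $r$-net, so $\kappa_n(\Pb_M(X))^2\le2r$ by \eqref{eq.holder}. Theorem~\ref{thm.main} gives $\Delta_M^2\le4r+3\sqrt n\,\eps\le7r$. Let $r$ decrease to $r_M(\eps)$ and use \eqref{eq.order}.

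2) Choose $r\in[\frac49r_M(\eps),1]$ with $r\le\eps\sqrt{\mathcal N_M(r)}$. Let $n$ be the largest power of two not exceeding $\mathcal N_M(r)$, and choose $r$-separated measures $\mu_i=\muhat[\vec x_i]$, $i=1,\dots,n$. With the kernels of Lemma~\ref{lem.block}, put $k=k^+$ and $k_M=k^-\circ\muhat$. Since $\mathcal N_M(r)<2n$, we have $\eps_M\le r/(2\sqrt n)\le\eps$. The vectors $\Phi(\vec x_i)$ and $\Phi'(\vec x_i)$ satisfy the hypotheses of Lemma~\ref{lem.obstruction} with $a=r/4$ and all $\theta_i=1$. Hence $\tau_M\ge\frac12\sqrt r\ge\frac13\sqrt{r_M(\eps)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.cube}]
\textbf{Step 1} We prove the upper bound. For $m\ge1$ and $n=4^{m^d}$, Lemma~\ref{lem.quant} and \eqref{eq.holder} give $\kappa_n(\Pb(X))^2\le3/m$. Choose $m=\lfloor(\frac12\log_2(1/\eps_M))^{1/d}\rfloor\ge1$. Then $\sqrt n\le\eps_M^{-1/2}$, and Theorem~\ref{thm.main} yields $\Delta_M^2\le6/m+3\sqrt{\eps_M}$. This implies item 1).

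\textbf{Step 2} We construct separated measures at every scale $j\ge1$. Put
\[
q_j=2^{jd},\qquad t_j=2^{-j-3},\qquad \rho_j=t_j/4=q_j^{-1/d}/32 .
\]
Let $Q_j$ be the set of centers of the $q_j$ dyadic cubes of side $2^{-j}=8t_j$, and let $\mathbf e$ be the first unit vector. For a word $\alpha\in\{2,3\}^{Q_j}$ define
\[
\mu_\alpha=\frac1{q_j}\sum_{v\in Q_j}\delta_{v+\alpha_vt_j\mathbf e}\in\Pb(X).
\]
If $\alpha_v\ne\alpha'_v$, the corresponding atom of $\mu_\alpha$ has distance $t_j$ from the support of $\mu_{\alpha'}$. Testing with the distance to that support gives
\[
\dkr(\mu_\alpha,\mu_{\alpha'})\ge t_j\,\#\{v:\alpha_v\ne\alpha_v'\}/q_j .
\]
Take a maximal set of words with pairwise Hamming distances at least $q_j/4$. The Hamming balls of radius $q_j/4$ around them cover all words. By Hoeffding's inequality, each ball contains at most a fraction $e^{-q_j/8}$ of the words. So the set has at least $e^{q_j/8}>1$ elements (the Gilbert--Varshamov bound). We thus obtain $n_j$ measures that are $\rho_j$-separated, where $n_j$ is a power of two with $n_j\ge\max\{2,e^{q_j/8}/2\}$. Let $k_j^\pm$ be the associated kernels from Lemma~\ref{lem.block}. Then
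\begin{equation}\label{eq.flip}
\|k_j^+-k_j^-\|_\infty\le\rho_j/(2\sqrt{n_j})\le e^{-q_j/16}.
\end{equation}

\textbf{Step 3} We combine the scales. Let $O_j$ be the union of the open balls of radius $\rho_j/2=t_j/8$ around the measures chosen at scale $j$. The function $\mu\mapsto\int u_1\,\mathrm d\mu(u)-\frac12$ is 1-Lipschitz and takes values in $[2t_j,3t_j]$ at these measures. It therefore maps $O_j$ into $(15t_j/8,25t_j/8)$. These intervals are pairwise disjoint, and hence so are the $O_j$.

The kernels $k_j^\pm$ vanish outside $O_j\times O_j$. Consequently, for any choice of signs, at most one term of $\sum_jk_j^\pm(\cdot,\mu')$ is nonzero when $\mu'$ is fixed. Each such sum is thus a $(1,1)$-regular kernel. Define $k^\star=\sum_jk_j^+$.

\textbf{Step 4} Given $M$, let $j\ge1$ be minimal with $q_j\ge16\log(1/\bar\eps_M)$, and put
\[
k_M=(k^\star-k_j^++k_j^-)\circ\muhat .
\]
This kernel is $(1,1)$-regular, and $\eps_M\le\bar\eps_M$ by \eqref{eq.flip}. For large $M$, minimality gives $q_j\le2^{d+4}\log(1/\bar\eps_M)=o(M)$, and hence $3M^{-1/d}\le\rho_j/4$. By Lemma~\ref{lem.quant}, each measure $\mu_i$ chosen at scale $j$ is within $\rho_j/4$ of some $\muhat[\vec x_i]\in\Pb_M(X)$. At $\muhat[\vec x_i]$, the $i$-th bump function of Lemma~\ref{lem.block} has a value $\theta_i\ge1/2$, and all other bumps of all scales vanish. Lemma~\ref{lem.obstruction} therefore applies to $\Phi(\vec x_i)$ and $\Phi'(\vec x_i)$ with $a=\rho_j/4$ and $\theta=1/2$. It gives
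\[
\tau_M^2\ge\frac{\rho_j}{16}\ge\frac1{512}\big(2^{d+4}\log(1/\bar\eps_M)\big)^{-1/d}.
\]
Since $n_j\ge2$, the matrix $U$ of Lemma~\ref{lem.block} has trace zero. So Lemma~\ref{lem.obstruction} also applies with $-U$, which gives the same bound for linear maps from $H_M$ to $H_k$.
\end{proof}

\subsection{Proofs for Section~\ref{sec.approx}}
\begin{proof}[Proof of Proposition~\ref{prop.approx}]
We may assume $\eps_M<\infty$. If $\|f\|_k\le R$, Theorem~\ref{thm.main} provides $g\in H_M$ with $\|g\|_M\le R$ and $\|F_M-g\|_\infty\le\|F-f\|_\infty+b_M$. This proves the upper bound.

If $\|g\|_M\le R$, the same theorem provides $f\in H_k$ with $\|f\|_k\le R$ and $|F-f|\le\|F_M-g\|_\infty+b_M$ on $\Pb_M(X)$. By \eqref{eq.holder}, moving from any $\mu$ to a nearest point of $\Pb_M(X)$ changes $F-f$ by at most $\omega_F(\zeta_M)+R\sqrt{2L_k\zeta_M}$. This proves the lower bound.

Finally, take a $\delta$-net of $X$ with $n$ points. Moving a measure to the net and rounding its weights to multiples of $1/M$ shows that $\zeta_M\le\delta+n\operatorname{diam}(X)/M$. Thus $\zeta_M\to0$, and the limit statements follow.
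\end{proof}

\subsection{Proofs for Section~\ref{sec.svm}}
We use two elementary facts. Let $J$ be one of the regularized risks, and let $f$ be its minimizer. Comparison with the zero function and strong convexity give, for every $g$ in the RKHS,
\begin{equation}\label{eq.basic}
\lambda\|f\|^2\le C_\ell,\qquad \lambda\|g-f\|^2\le J(g)-J(f).
\end{equation}
In particular, $\|f\|_\infty\le\sqrt{C_kC_\ell/\lambda}$.

\begin{proof}[Proof of Theorem~\ref{thm.svm}]
\textbf{Step 1} We turn the change of distribution into a change of kernel. Write $\eta=\eta_M$ and $\gamma=\gamma_M(\lambda)$. Let $\pi$ be an optimal coupling, and let $c(z)$ be the transport cost at $z=(\vec x,y,\mu,y')$. Put $\Psi(z)=k(\cdot,\mu)$ and $\Psi'(z)=k_M(\cdot,\vec x)$. We view $f\in H_k$ and $g\in H_M$ as the functions $z\mapsto f(\mu)$ and $z\mapsto g(\vec x)$. We have
\begin{equation}\label{eq.coupled}
\big|\langle\Psi(z),\Psi(\tilde z)\rangle_k-\langle\Psi'(z),\Psi'(\tilde z)\rangle_M\big|\le\eps_M+L_k\big(c(z)+c(\tilde z)\big),
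\end{equation}
and the right side has integral $\eta$ with respect to $\pi\otimes\pi$. For $u\in L^\infty(\pi)$ define the Bochner integrals $Su=\int u\Psi\,\mathrm d\pi$ and $S'u=\int u\Psi'\,\mathrm d\pi$. Integrating \eqref{eq.coupled} gives
\begin{equation}\label{eq.S}
\big|\,\|Su\|_k^2-\|S'u\|_M^2\,\big|\le\eta\|u\|_\infty^2,\qquad\|Su-S'u\|_{L^1(\pi)}\le\eta\|u\|_\infty .
\end{equation}
Suppose that at least one of $f\in H_k$ and $g\in H_M$ is bounded by $\sqrt{C_kC_\ell/\lambda}$. Exchanging the losses at that function and then using Lipschitz continuity in $t$, we find
\begin{equation}\label{eq.riskdiff}
|\risk_M(g)-\risk(f)|\le\gamma+L_\ell\|g-f\|_{L^1(\pi)} .
\end{equation}

\textbf{Step 2} Apply Lemma~\ref{lem.dual} with $E=L^\infty(\pi)$ to $f_\lambda$, and take the supremum over $\|u\|_\infty\le1$. We obtain $g\in H_M$ with $D:=\|f_\lambda\|_k^2-\|g\|_M^2\ge0$ and $\|g-f_\lambda\|_{L^1(\pi)}\le\sqrt{\eta D}$. By \eqref{eq.riskdiff},
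\[
\risk_{M,\lambda}^*\le\risk_M(g)+\lambda\|g\|_M^2\le\risk_\lambda^*+\gamma+L_\ell\sqrt{\eta D}-\lambda D\le\risk_\lambda^*+\gamma+\frac{L_\ell^2\eta}{4\lambda}.
\]
The same argument starting from $f_{M,\lambda}$ completes the proof of \eqref{eq.values}.

\textbf{Step 3} For $v\in H_k$ and $s>0$, comparing $f_\lambda$ with $f_\lambda-sv$ gives
\[
0\le sL_\ell\|v\|_{L^1(\pi)}-2\lambda s\langle f_\lambda,v\rangle_k+\lambda s^2\|v\|_k^2 .
\]
Dividing by $s$ and letting $s\to0$ yields $|\langle f_\lambda,v\rangle_k|\le b\|v\|_{L^1(\pi)}$ with $b=L_\ell/(2\lambda)$. By Hahn--Banach and the duality of $L^1$ and $L^\infty$, we have $f_\lambda=Su$ for some $u$ with $\|u\|_\infty\le b$. Now put $g=S'u$. By \eqref{eq.S}, \eqref{eq.riskdiff} and \eqref{eq.values},
\[
\risk_M(g)+\lambda\|g\|_M^2\le\risk_\lambda^*+\gamma+L_\ell b\eta+\lambda b^2\eta\le\risk_{M,\lambda}^*+2\gamma+\frac{L_\ell^2\eta}{\lambda}.
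\]
By \eqref{eq.basic}, $\|g-f_{M,\lambda}\|_\infty\le\sqrt{C_k}\|g-f_{M,\lambda}\|_M$ is at most the second term in \eqref{eq.solutions}. Finally, for every $\vec x'\in X^M$,
\[
|g(\vec x')-f_\lambda(\muhat[\vec x'])|\le b\int|k_M(\vec x',\vec x)-k(\muhat[\vec x'],\mu)|\,\mathrm d\pi\le b(\eps_M+L_kw_M)\le b\eta ,
\]
which is the first term in \eqref{eq.solutions}.
\end{proof}

We also need the standard stability bound, cf.\ \cite{BE},
\begin{equation}\label{eq.stability}
\E\,\risk_M(\hat f_M)\le\risk_{M,\lambda}^*+\frac{L_\ell^2C_k}{\lambda N}.
\end{equation}
To verify it, let $f,f'$ be the solutions for two data sets that differ in one sample. Adding the second inequality of \eqref{eq.basic} for the two problems gives $2\lambda\|f-f'\|_M^2\le2L_\ell\sqrt{C_k}\|f-f'\|_M/N$. So the losses of $f$ and $f'$ differ everywhere by at most $L_\ell^2C_k/(\lambda N)$. Exchanging a training sample with an independent test sample shows that the expected risk of $\hat f_M$ exceeds its expected empirical risk by at most this amount. The empirical risk of $\hat f_M$ is at most the regularized empirical risk of $f_{M,\lambda}$, whose expectation is $\risk^*_{M,\lambda}$.

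\begin{proof}[Proof of Theorem~\ref{thm.risk}]
\textbf{Step 1} By \eqref{eq.values}, $\risk_M^*\le\risk^*_{M,\lambda}\to\risk_\lambda^*$ for every $\lambda>0$. Letting $\lambda\to0$ gives $\limsup_M\risk_M^*\le\risk^*$.

\textbf{Step 2} We show that, for fixed $N$ and $\lambda$,
\begin{equation}\label{eq.expected}
\E\,\risk_M(\hat f_M)\to\E\,\risk(\hat f).
\end{equation}
Generate both data sets from $N$ independent samples $z_1,\dots,z_N$ of an optimal coupling of $P^{[M]}$ and $P$. The transport distance of the two empirical distributions is at most $\frac1N\sum_nc(z_n)$, which has expectation $w_M$. The right side of \eqref{eq.solutions} is nondecreasing and concave in the transport distance. Theorem~\ref{thm.svm} for the empirical distributions and Jensen's inequality therefore bound $\E\|\hat f_M-\hat f\circ\muhat\|_\infty$ by the right side of \eqref{eq.solutions}, which tends to zero. Moreover, \eqref{eq.riskdiff}, \eqref{eq.holder} and \eqref{eq.basic} give
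\[
|\risk_M(\hat f_M)-\risk(\hat f)|\le\gamma_M(\lambda)+L_\ell\|\hat f_M-\hat f\circ\muhat\|_\infty+L_\ell\sqrt{2L_kw_MC_\ell/\lambda}.
\]
This proves \eqref{eq.expected}. Together with Step 1 it implies \eqref{eq.inherit}, and together with (a) it implies the last assertion of the theorem.

\textbf{Step 3} We prove the equivalences.

(a)$\Rightarrow$(b). Given $\delta>0$, choose $\lambda_0$ with $A_2(\lambda_0)<\delta$. By (a) and \eqref{eq.values}, $A_2^{[M]}(\lambda_0)<\delta$ for all but finitely many $M$. By monotonicity, this persists for $\lambda\le\lambda_0$. Decreasing $\lambda_0$ takes care of the remaining $M$.

(b)$\Rightarrow$(c). By \eqref{eq.stability}, $\mathcal E_M(N,\lambda)\le A_2^{[M]}(\lambda)+L_\ell^2C_k/(\lambda N)$. Take $\lambda_N=N^{-1/2}$.

(c)$\Rightarrow$(a). By \eqref{eq.expected} with $\lambda=\lambda_N$,
\[
\risk^*\le\E\,\risk(\hat f)\le\liminf_M\risk_M^*+\sup_M\mathcal E_M(N,\lambda_N).
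\]
Let $N\to\infty$ and use Step 1.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.rates}]
Put $\Lambda=\max\{1/N,\eta_M\}^{1/(1+\beta)}\ge\lambda_N$. Since $\risk_{M,\lambda}^*$ is nondecreasing and $\gamma_M(\lambda)$ is nonincreasing in $\lambda$, \eqref{eq.values} gives
\[
\risk^*_{M,\lambda_N}\le\risk^*_{M,\Lambda}\le\risk^*+c\Lambda^\beta+\gamma_M(\lambda_N)+\frac{L_\ell^2\eta_M}{4\Lambda}.
\]
Both $\eta_M/\Lambda$ and $1/(\lambda_NN)$ are at most $\Lambda^\beta$, so \eqref{eq.stability} yields the upper bound.

For the lower bound, take $X=[0,1]$, $Y=[-1,1]$, the loss $|y-t|$ on both levels, and $s=1+1/\beta>2$. Define
\[
\psi_j(\mu)=\int\cos(2\pi ju)\,\mathrm d\mu(u),\qquad k=\sum_{j\ge1}2^{-sj}\psi_j\otimes\psi_j,\qquad F(u)=\sum_{j\ge1}2^{-j}\cos(2\pi ju).
\]
Let $k_M$ be the sum of the first $M$ terms of $k$, composed with $\muhat$. These kernels are regular with common constants. For $u$ uniform on $[0,1]$, let $P$ and $P^{[M]}$ be the laws of $(\delta_u,F(u))$ and $((u,\dots,u),F(u))$. Then $w_M=0$, $\gamma_M\equiv0$ and $0<\eta_M=\sum_{j>M}2^{-sj}\le2^{-sM}$.

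The function $\sum_{j\le J}2^{-j}\psi_j$ has risk at most $2^{-J}$ and squared norm at most $\sum_{j\le J}2^{(s-2)j}=O(2^{(s-2)J})$. Hence $\risk^*=0$. For $\lambda<1$ choose $J$ with $2^{-J}\le\lambda^\beta<2^{1-J}$. Since $1-\beta(s-2)=\beta$, this gives $A_2(\lambda)=O(\lambda^\beta)$. For $\lambda\ge1$ we have $A_2(\lambda)\le\risk(0)\le1$.

For $g\in H_M$, the function $g(u,\dots,u)$ is a linear combination of $\cos(2\pi ju)$ with $j\le M$. By orthogonality,
\[
\risk_M(g)\ge\int_0^1\big(F(u)-g(u,\dots,u)\big)\cos(2\pi(M+1)u)\,\mathrm du=2^{-M-2}\ge\tfrac14\eta_M^{1/s}.
\]
Since $1/s=\beta/(1+\beta)$, this is the claim.
\end{proof}

\section{Additional technical results}\label{sec.aux}
\subsection{A duality argument}
The following is a version of \cite[Lemma~5.1]{WWZ}. We include its short proof.

\begin{lemma}\label{lem.dual}
Let $E$ be a real normed space, let $H,H'$ be real Hilbert spaces, and let $\eta\ge0$. Let $S:E\to H$ and $S':E\to H'$ be linear with $\|S\nu\|^2\le\|S'\nu\|^2+\eta\|\nu\|^2$ for all $\nu$. Then for every $f\in H$ there is $g\in H'$ with $\|g\|\le\|f\|$ and
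\[
|\langle f,S\nu\rangle-\langle g,S'\nu\rangle|^2\le\eta\big(\|f\|^2-\|g\|^2\big)\|\nu\|^2\qquad\text{for all }\nu\in E .
\]
\end{lemma}

\begin{proof}
Equip $H'\times E$ with the seminorm $q(v,\nu)=(\|v\|^2+\eta\|\nu\|^2)^{1/2}$. On the subspace $\{(S'\nu,\nu):\nu\in E\}$, the linear functional $(S'\nu,\nu)\mapsto\langle f,S\nu\rangle$ is bounded by $\|f\|q$. By Hahn--Banach it has a linear extension $\Gamma$ with $|\Gamma|\le\|f\|q$. By the Riesz theorem, $\Gamma(\cdot,0)=\langle g,\cdot\rangle$ for some $g$ with $\|g\|\le\|f\|$.

Fix $\nu$, and put $t=\Gamma(0,\nu)=\langle f,S\nu\rangle-\langle g,S'\nu\rangle$ and $\alpha=\eta\|\nu\|^2$. If $\alpha=0$, then $t=0$. Otherwise, evaluating $\Gamma$ at $(g,t\nu/\alpha)$ gives
\[
\|g\|^2+t^2/\alpha\le\|f\|\big(\|g\|^2+t^2/\alpha\big)^{1/2}.
\]
Hence $\|g\|^2+t^2/\alpha\le\|f\|^2$.
\end{proof}

\subsection{Close kernels with orthogonal RKHSs}
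For a power of two $n$, let $U$ be $n^{-1/2}$ times the Sylvester--Hadamard matrix of order $n$. It is symmetric and orthogonal, with entries $\pm n^{-1/2}$. Its trace is $1$ for $n=1$ and $0$ otherwise.

\begin{lemma}\label{lem.block}
Let $r\in(0,1]$, and let $\mu_1,\dots,\mu_n\in\Pb(X)$ have pairwise distances at least $r$. Define the bump functions $\phi_i(\mu)=(1-2\dkr(\mu,\mu_i)/r)_+$ and
\[
k^\pm(\mu,\mu')=\frac r4\sum_{i,j=1}^n(I\pm U)_{ij}\,\phi_i(\mu)\phi_j(\mu').
\]
Then $k^\pm$ are $(1,1)$-regular kernels, and $\|k^+-k^-\|_\infty\le r/(2\sqrt n)$.
\end{lemma}

\begin{proof}
The matrices $I\pm U$ are positive semidefinite with entries bounded by $2$. At each point at most one bump is nonzero, and it is at most $1$. This gives all claims except the Lipschitz bound, for which it suffices to show
\[
\sum_i|\phi_i(\mu)-\phi_i(\tilde\mu)|\le\frac2r\dkr(\mu,\tilde\mu).
\]
This is clear if at most one bump is involved. Otherwise $\phi_i(\mu)>0$ and $\phi_j(\tilde\mu)>0$ for some $i\ne j$. The sum then equals $\frac2r\big(r-\dkr(\mu,\mu_i)-\dkr(\tilde\mu,\mu_j)\big)$, and the claim follows from $r\le\dkr(\mu_i,\mu_j)$ and the triangle inequality.
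\end{proof}

\begin{lemma}\label{lem.obstruction}
Let $U$ be any symmetric orthogonal $n\times n$ matrix with $\tr U\ge0$. Let $a>0$ and $\theta_1,\dots,\theta_n\ge\theta>0$. Suppose that vectors $\xi_i$ and $\xi_i'$ in Hilbert spaces $H$ and $H'$ satisfy
\[
\langle\xi_i,\xi_j\rangle=a\theta_i\theta_j(I+U)_{ij},\qquad\langle\xi'_i,\xi'_j\rangle=a\theta_i\theta_j(I-U)_{ij}.
\]
Then for every linear map $T:H\to H'$ there are a unit vector $f\in H$ and an index $i$ with $|\langle f,\xi_i\rangle-\langle Tf,\xi_i'\rangle|\ge\theta\sqrt a$.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_p$ be an orthonormal basis of $\ker(U-I)$. The trace condition gives $p\ge n/2$. By the hypotheses, the vectors $f_l=(2a)^{-1/2}\sum_iu_l(i)\xi_i/\theta_i$ are orthonormal, and $\sum_iu_l(i)\xi'_i/\theta_i=0$. With $b_{li}=\langle f_l,\xi_i\rangle-\langle Tf_l,\xi_i'\rangle$, it follows that
\[
\sum_iu_l(i)\,b_{li}/\theta_i=\sqrt{2a}.
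\]
Cauchy--Schwarz gives $\sum_ib_{li}^2\ge2a\theta^2$ for every $l$. Summing over $l$, we find an index $i$ with $\sum_lb_{li}^2\ge a\theta^2$. For the unit vector $f$ in the direction of $\sum_lb_{li}f_l$, linearity of $T$ gives $\langle f,\xi_i\rangle-\langle Tf,\xi_i'\rangle=(\sum_lb_{li}^2)^{1/2}$.
\end{proof}

\subsection{Quantization on the cube}
We record a standard rounding estimate with explicit constants.

\begin{lemma}\label{lem.quant}
Let $X=[0,1]^d$ with the maximum metric. Every $\mu\in\Pb(X)$ is within $3M^{-1/d}$ of $\Pb_M(X)$. For every integer $m\ge1$, the space $\Pb(X)$ has a $\frac3{2m}$-net with at most $4^{m^d}$ elements.
\end{lemma}

\begin{proof}
Let $q=m^d\le M$, and partition $X$ into $q$ cubes of side $1/m$. Enumerate their centers $v_1,\dots,v_q$ along a snake path, so that consecutive centers have distance $1/m$. Moving the mass of each cube to its center costs at most $1/(2m)$.

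Let $c_i$ be the resulting mass of $\{v_1,\dots,v_i\}$. The numbers $c_i'=\lfloor Mc_i\rfloor/M$ are the cumulative masses of a measure in $\Pb_M(X)$. By summation by parts, the integrals of a 1-Lipschitz function $\phi$ against the two discrete measures differ by
\[
\Big|\sum_{i<q}(c_i-c_i')\big(\phi(v_i)-\phi(v_{i+1})\big)\Big|\le\frac{q}{Mm}\le\frac1m .
\]
The total error is at most $3/(2m)$. The first claim follows with $m=\lfloor M^{1/d}\rfloor\ge M^{1/d}/2$. For the second, take $M=q$ and note that there are $\binom{2q-1}{q}\le4^q$ empirical measures of $q$ particles on $q$ centers.
\end{proof}

\end{document}
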